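\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{On the Solvability of Quasi-Regulator Equations for\\ Multivariable Linear Systems of Arbitrary Relative Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
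\maketitle

\begin{abstract}
Regulators that track or reject non-smooth, non-periodic signals can be built from bounded solutions of the quasi-regulator equations. The solvability of these equations has been characterized for single-input single-output systems of relative degree zero or one. We characterize it for every finite-dimensional linear time-invariant system. We assume only that the signal generator is piecewise continuous, is non-singular, and decays at most exponentially, uniformly in time. For given disturbance and reference matrices, solvability is equivalent to a list of tests, at most one for each Kronecker block of the system pencil. The equations are solvable for all such matrices if and only if the system is right invertible and the order of each of its zeros, finite or infinite, is at most a ``non-resonance order'' determined by the generator alone. Finally, for bounded generators with bounded inverse, we determine exactly which functions occur as the non-resonance order on the imaginary axis.
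\end{abstract}

\section{Introduction}\label{sec:intro}

In output regulation, a controller must drive an error to zero despite references and disturbances produced by an exosystem. The design starts from the regulator equations, whose solutions describe the state and the input that keep the error at zero. When plant and exosystem are linear time-invariant (LTI), the solvability of these equations is well understood, see \citet{francis} and \citet{hautus}. The latter work treats both solvability for given disturbance and reference matrices $P$, $Q$ and solvability for all of them. The second property holds exactly when the system pencil has full row rank at the eigenvalues of the exosystem. Periodic systems and systems with periodic jumps are studied by \citet{zhangserrani} and \citet{marconiteel}. For smooth time-varying single-input single-output (SISO) plants of any uniform relative degree, \citet[Theorem~3.1]{zha} construct bounded solutions when the plant is minimum phase and the exosystem is smooth and marginally stable.

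Signals such as pulse-width modulated waves are in general neither smooth nor periodic. \citet{niu25} model them by an explicit generator $\omega(t)=\Lambda(t)\omega_0$, which leads to integral equations now called the \emph{quasi-regulator equations}. To our knowledge, the strongest solvability results for these equations are Theorems~2 and~3 of \citet{niu26}, which refine \citet[Theorem~3]{niu25}. They concern SISO plants and generators for which $\Lambda(\tau)\Lambda(t)^{-1}$ is bounded for $t\ge\tau$. The relative degree must be zero or one, and in the second case $Q\Lambda$ must satisfy a differentiability assumption. Solvability for all admissible $P$ and $Q$ is then equivalent to a non-resonance condition, which asks that a matrix function built from $\Lambda$ and the zero dynamics be bounded for some initial condition. For higher relative degree only a necessary condition is obtained there. Multivariable plants are not treated, and solvability for a given pair $P$, $Q$ is not characterized.

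This paper removes these restrictions on the plant and weakens the hypothesis on $\Lambda$ to an exponential bound (Assumption~\ref{as:gen}). The plant may be non-square or non-invertible, and need not have a relative degree. Theorem~\ref{th:given} gives a necessary and sufficient condition for given $P$ and $Q$. Theorem~\ref{th:all} shows that the equations are solvable for all $P$ and $Q$ if and only if the plant is right invertible and
\begin{equation}\label{eq:main}
 d(\lambda)\le\rho(\lambda)\qquad\text{for all }\lambda\in\CC\cup\{\infty\}.
\end{equation}
Here $d(\lambda)$ is the largest order of a zero of the plant at $\lambda$, and $\rho(\lambda)$ depends only on $\Lambda$. The relative degree requirement is thus the non-resonance condition at the point $\infty$. The two theorems of \citet{niu26} are the cases $r=1$ and $r=0$ of Corollary~\ref{co:siso}(ii), which holds for every relative degree $r$. We then eliminate the unknown initial condition from the non-resonance test, and compute $\rho$ on $\CC$ for Floquet generators. For bounded generators with bounded inverse, Theorem~\ref{th:real} determines all possible restrictions of $\rho$ to the imaginary axis. It shows that every finite order occurs, so that \eqref{eq:main} cannot be replaced by a condition on the location of the zeros.

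Section~\ref{sec:prelim} states the problem. Section~\ref{sec:solv} proves the solvability conditions, Section~\ref{sec:order} studies the function $\rho$, and Section~\ref{sec:concl} contains concluding comments.

\medskip
\noindent\textbf{Notation.} We write $\N=\{0,1,\dots\}$, $\ii$ for the imaginary unit, $\sigma(\cdot)$ for the spectrum, $\|\cdot\|$ for the Euclidean or induced norm, and $\col$ for vertical stacking. The initial time is $0$. The $k$-fold integral of $H$ from $0$ is $\I^{[k]}[H]$, and $\partial$ is the derivative in the sense of distributions on $(0,\infty)$. A piecewise continuous function has finite one-sided limits and finitely many jumps in each bounded interval. We take such functions to be right-continuous, so an identity between them that holds almost everywhere holds everywhere. An $F_\sigma$ set is a countable union of closed sets.

\section{Preliminaries and Quasi-Regulator Equations}\label{sec:prelim}

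Consider the plant and the generator
\begin{equation}\label{eq:sys}
 \dot x=Ax+Bu+P\omega,\qquad e=Cx+Du+Q\omega,\qquad \omega(t)=\Lambda(t)\omega_0,
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$, $e(t)\in\R^p$ and $\Lambda(t)\in\R^{\nu\times\nu}$. The real matrices $A,B,C,D$ are arbitrary. The plant is \emph{right invertible} if $G(s)=C(sI-A)^{-1}B+D$ has rank $p$ as a rational matrix. No semigroup property is required of $\Lambda$.

\begin{assumption}\label{as:gen}
The function $\Lambda$ is piecewise continuous and non-singular, and there are $h>0$ and $a\in\R$ such that
\begin{equation}\label{eq:decay}
 \|\Lambda(\tau)\Lambda(t)^{-1}\|\le h e^{a(t-\tau)}\qquad\text{for all }t\ge\tau\ge0 .
\end{equation}
\end{assumption}

Assumption~1 of \citet{niu26} is the case $a=0$, which excludes, for instance, the LTI generator of a ramp. Assumption~\ref{as:gen} holds for every LTI exosystem, and for $\dot\omega=S(t)\omega$ whenever $S$ is bounded and measurable. Taking $\tau=0$ shows that $\Lambda^{-1}$ is locally bounded, hence piecewise continuous.

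The quasi-regulator equations are
\begin{equation}\label{eq:qre}
\begin{aligned}
 \Pi(t)\Lambda(t)&=e^{At}\Pi(0)\Lambda(0)+\int_0^t e^{A(t-\tau)}\bigl(P+B\Delta(\tau)\bigr)\Lambda(\tau)\,d\tau,\\
 0&=C\Pi(t)+D\Delta(t)+Q .
\end{aligned}
\end{equation}
They state that $x=\Pi\omega$, $u=\Delta\omega$ is a trajectory with zero error for every $\omega_0$. We address the multivariable version of Problem~1 of \citet{niu26}.

\begin{problem}\label{pb}
Under Assumption~\ref{as:gen}, find necessary and sufficient conditions for \eqref{eq:qre} to be \emph{solvable}, that is, to hold for all $t\ge0$ with some bounded piecewise continuous $\Pi(t)\in\R^{n\times\nu}$ and $\Delta(t)\in\R^{m\times\nu}$.
\end{problem}

\section{Solvability of the Quasi-Regulator Equations}\label{sec:solv}

Following \citet[Lemma~1]{niu26}, we first pass to a differential-algebraic equation. To keep track of boundedness, let
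\[
 \X=\bigl\{f:[0,\infty)\to\CC^{1\times\nu}\ \text{piecewise continuous}:\ f\Lambda^{-1}\text{ is bounded}\bigr\}.
\]
This is a complex vector space. A matrix function is said to belong to $\X$, or to an image of $\X$ under a differential operator, if each of its rows does. In particular $\Lambda\in\X$. Put
\[
 R(s)=\begin{bmatrix}sI-A&-B\\-C&-D\end{bmatrix},\qquad W=\begin{bmatrix}P\\Q\end{bmatrix}.
\]

\begin{lemma}\label{le:dae}
Suppose Assumption~\ref{as:gen} holds. Then \eqref{eq:qre} is solvable if and only if
\begin{equation}\label{eq:dae}
 R(\partial)Z=W\Lambda
\end{equation}
has a solution $Z\in\X$.
\end{lemma}

\begin{proof}
A solution of \eqref{eq:qre} gives $Z=\col(\Pi,\Delta)\Lambda$. Conversely, let $Z\in\X$ solve \eqref{eq:dae}. The data are real, so we may replace $Z$ by its real part. The first $n$ rows of $Z$ have a piecewise continuous distributional derivative, so they are locally absolutely continuous and obey the variation of constants formula. The last $p$ equations in \eqref{eq:dae} hold almost everywhere, hence everywhere. Thus $\col(\Pi,\Delta)=Z\Lambda^{-1}$ is bounded, is piecewise continuous and solves \eqref{eq:qre}.
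\end{proof}

\begin{lemma}\label{le:ode}
Suppose Assumption~\ref{as:gen} holds. Let $z$ be a matrix-valued distribution with $\partial z=Fz+g$, where $F$ is a constant complex matrix and $g\in\X$. Then $z\in\X$ in each of the following cases:
\begin{itemize}
\item[(i)] all eigenvalues of $F$ have real part less than $-a$;
\item[(ii)] $Hz\in\X$ for some constant $H$ such that $(H,F)$ is observable.
\end{itemize}
\end{lemma}

\begin{proof}
Every distributional solution is given by the variation of constants formula. In case (i) we have $\|e^{Ft}\|\le ce^{-(a+\varepsilon)t}$ for some $c,\varepsilon>0$, and \eqref{eq:decay} yields
\[
 \|z(t)\Lambda(t)^{-1}\|\le ch\,e^{-\varepsilon t}\|z(0)\Lambda(0)^{-1}\|+ch\int_0^te^{-\varepsilon(t-\tau)}\|g(\tau)\Lambda(\tau)^{-1}\|\,d\tau .
\]
The right-hand side is bounded. In case (ii), choose $L$ such that $F-LH$ is as in (i), and write $\partial z=(F-LH)z+(g+LHz)$.
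\end{proof}

The space $\X$ is not closed under differentiation, so we simplify \eqref{eq:dae} by constant transformations only. By Kronecker's theorem \citep[Chapter~XII]{gantmacher}, there are constant invertible complex matrices $U$, $V$ such that $UR(s)V$ is block diagonal with blocks of four types. Fix such $U$, $V$, and set $z=V^{-1}Z$ and $g=UW\Lambda\in\X$. Then \eqref{eq:dae} splits into independent systems of the following forms, where the rows of $z$ and $g$ are numbered within each block and $k$ depends on the block:
\[
\begin{array}{llll}
\text{(K1)}& \partial z_j-z_{j+1}=g_j, & 1\le j\le k, & \text{unknowns } z_1,\dots,z_{k+1};\\[2pt]
\text{(K2)}& (\partial-\lambda)z_j-z_{j-1}=g_j, & 1\le j\le k, & z_0=0;\\[2pt]
\text{(K3)}& z_j-\partial z_{j-1}=g_j, & 0\le j\le k, & z_{-1}=0;\\[2pt]
\text{(K4)}& z_j-\partial z_{j-1}=g_j, & 0\le j\le k, & z_{-1}=z_k=0 .
\end{array}
\]
Here $k\ge1$ and $\lambda\in\CC$ in (K2), and $k\ge0$ otherwise. The use of this form for system pencils is classical, see \citet{thorp}. The blocks (K2) describe the invariant zeros and the blocks (K3) the zeros at infinity. Since $\operatorname{rank}R=n+\operatorname{rank}G$, the plant is right invertible exactly when there is no block (K4).

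For $\lambda\in\CC$, let $d(\lambda)$ be the largest $k$ among the blocks (K2) at $\lambda$. Let $d(\infty)$ be the largest $k$ among the blocks (K3). If there is no such block, the value is $0$. These numbers do not depend on $U$ and $V$.

The next lemma is the reason why one test per block is enough.

\begin{lemma}\label{le:chain}
Suppose Assumption~\ref{as:gen} holds. Let distributions $z_j$ satisfy \textup{(K2)} or \textup{(K3)} with arbitrary $g_j\in\X$. If $z_k\in\X$, then every $z_j$ belongs to $\X$.
\end{lemma}

\begin{proof}
The system (K2) has state $\col(z_1,\dots,z_k)$ and is observable from $z_k$. For $k\ge1$, write (K3) as $\partial z_{j-1}=z_j-g_j$, $1\le j\le k$. This is a system with state $\col(z_0,\dots,z_{k-1})$, forced by $g_1,\dots,g_k,z_k\in\X$, and it is observable from $z_0=g_0\in\X$. In both cases Lemma~\ref{le:ode}(ii) applies. For $k=0$ there is nothing to prove.
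\end{proof}

We can now solve Problem~\ref{pb}.

\begin{theorem}\label{th:given}
Suppose Assumption~\ref{as:gen} holds, and let $P$ and $Q$ be given. The following statements are equivalent.
\begin{itemize}
\item[(a)] The quasi-regulator equations \eqref{eq:qre} are solvable.
\item[(b)] $y(\partial)W\Lambda\in\chi(\partial)\X$ whenever a polynomial row $y$, a scalar polynomial $\chi$ and a constant row $c$, all complex, satisfy $y(s)R(s)=\chi(s)c$.
\item[(c)] Every block of type \textup{(K2)}, \textup{(K3)} or \textup{(K4)} passes the corresponding test:
\begin{align}
 \textup{(K2):}\qquad&\textstyle\sum_{j=1}^k(\partial-\lambda)^{j-1}g_j\in(\partial-\lambda)^k\X,\label{eq:t2}\\
 \textup{(K3):}\qquad&\textstyle\sum_{j=0}^k\partial^{k-j}g_j\in\X,\label{eq:t3}\\
 \textup{(K4):}\qquad&\textstyle\sum_{j=0}^k\partial^{k-j}g_j=0 .\label{eq:t4}
\end{align}
\end{itemize}
\end{theorem}

\begin{proof}
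(a)$\Rightarrow$(b). With $Z$ from Lemma~\ref{le:dae}, we have $y(\partial)W\Lambda=\chi(\partial)cZ$ and $cZ\in\X$.

(b)$\Rightarrow$(c). In a given block, let $U_j$ be the row of $U$ with $g_j=U_jW\Lambda$, and let $c_j$ be the row of $V^{-1}$ with $z_j=c_jZ$. For (K2), take $y(s)=\sum_j(s-\lambda)^{j-1}U_j$. The product $y(s)R(s)$ telescopes to $(s-\lambda)^kc_k$. For (K3) and (K4), take $y(s)=\sum_js^{k-j}U_j$. The product telescopes to $c_k$ and to $0$, respectively. Now apply (b) with $\chi=(s-\lambda)^k$, $\chi=1$ and $\chi=0$.

(c)$\Rightarrow$(a). By Lemma~\ref{le:dae}, it suffices to solve each block in $\X$.

For (K1) with $k=0$, take $z_1=0$. For $k\ge1$ the block is a chain of integrators with input $z_{k+1}$. Choose this input as a constant linear feedback of $z_1,\dots,z_k$ that places all eigenvalues in $\re s<-a$, and apply Lemma~\ref{le:ode}(i).

For (K2), choose $z_k\in\X$ such that $(\partial-\lambda)^kz_k$ equals the sum in \eqref{eq:t2}. Define $z_{j-1}=(\partial-\lambda)z_j-g_j$ for $j=k,\dots,1$. The choice of $z_k$ gives $z_0=0$. Hence (K2) holds, and Lemma~\ref{le:chain} shows that all $z_j$ are in $\X$.

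For (K3) and (K4), define $z_0=g_0$ and $z_j=\partial z_{j-1}+g_j$. Then $z_k$ is the sum in \eqref{eq:t3} or \eqref{eq:t4}, so it belongs to $\X$ or vanishes, respectively. Lemma~\ref{le:chain} again applies.
\end{proof}

The test \eqref{eq:t3} is a regularity and growth requirement, and \eqref{eq:t4} is a compatibility requirement. Conditions of these two kinds are known in exact tracking on a finite interval, see \citet{zamorano}. To separate the role of the generator from that of the plant, we introduce the following quantity.

\begin{definition}[Non-resonance order]\label{de:rho}
For $\lambda\in\CC$, and for the point $\infty$, let
\[
 \rho(\lambda)=\sup\{k\in\N:\Lambda\in(\partial-\lambda)^k\X\},\qquad
 \rho(\infty)=\sup\{k\in\N:\partial^k\Lambda\in\X\}.
\]
\end{definition}

Under Assumption~\ref{as:gen}, each of these properties holds for every integer $k$ up to the supremum. This follows from Lemma~\ref{le:chain}, taking the first forcing term to be a row of $\Lambda$ and the others to be zero.

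We need one more fact about $U$. Write $U=[U^x\ \ U^e]$, where $U^x$ has $n$ columns. The coefficient of $s$ in $UR(s)V$ is $[U^x\ \ 0]V$. By inspection of (K1)--(K4), its zero rows are the rows $j=0$ of the blocks (K3) and (K4), and its other rows are linearly independent. The same is therefore true of $U^x$. In particular, in a block (K3) we have $U_0=[0\ \ \ell]$ and $g_0=\ell Q\Lambda$ for a non-zero row $\ell$, which we call the \emph{output direction} of the block.

\begin{theorem}\label{th:all}
Suppose Assumption~\ref{as:gen} holds.
\begin{itemize}
\item[(i)] The equations \eqref{eq:qre} are solvable for all $P$ and $Q$ if and only if the plant is right invertible and $d(\lambda)\le\rho(\lambda)$ for all $\lambda\in\CC\cup\{\infty\}$.
\item[(ii)] Let the plant be right invertible and let $Q$ be given. The equations \eqref{eq:qre} are solvable for all $P$ if and only if
\[
 d(\lambda)\le\rho(\lambda)\ \text{ for all }\lambda\in\CC,\qquad d(\infty)\le\rho(\infty)+1,
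\]
and $\partial^k(\ell Q\Lambda)\in\X$ for every block \textup{(K3)}, with its index $k$ and output direction $\ell$.
\end{itemize}
\end{theorem}

\begin{proof}
The complex matrices $W$ that pass \eqref{eq:t2}--\eqref{eq:t4} form a complex vector space. We may therefore let the free matrices be complex in both parts. Write $g_j=\gamma_j\Lambda$ with $\gamma_j=U_jW$.

(i) As $U$ is invertible, the rows $\gamma_j$ are arbitrary and can be chosen independently. A block (K4) fails its test when $\gamma_k\neq0$ and the other $\gamma_j$ vanish. So right invertibility is necessary.

Consider a block (K2). Taking $\gamma_1$ arbitrary and the other $\gamma_j$ zero, \eqref{eq:t2} gives $\rho(\lambda)\ge k$. Conversely, let $\rho(\lambda)\ge k$. Then $\gamma_j\Lambda\in(\partial-\lambda)^{k-j+1}\X$ for each $j$, so each term of \eqref{eq:t2} lies in $(\partial-\lambda)^k\X$.

For a block (K3), the test holds for all $\gamma_0,\dots,\gamma_k$ exactly when $\partial^j\Lambda\in\X$ for $0\le j\le k$, that is, when $\rho(\infty)\ge k$. Theorem~\ref{th:given} now gives (i).

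(ii) The non-zero rows of $U^x$ are linearly independent. As $P$ varies, the rows $\gamma_j$ are thus again arbitrary and independent, except that $\gamma_0=\ell Q$ in each block (K3). The blocks (K2) are treated as before. The test \eqref{eq:t3} holds for all $\gamma_1,\dots,\gamma_k$ exactly when $\partial^k(\ell Q\Lambda)\in\X$ and $\rho(\infty)\ge k-1$.
\end{proof}

For SISO plants, the condition at infinity can be expressed through the functions
\[
 \mathcal V_j=Q\Lambda+\sum_{i=1}^j\I^{[i]}[CA^{i-1}P\Lambda]
\]
used by \citet{niu26}.

\begin{corollary}\label{co:siso}
Suppose Assumption~\ref{as:gen} holds. Let $m=p=1$, and let $G\not\equiv0$ have relative degree $r\ge0$.
\begin{itemize}
\item[(i)] For given $P$ and $Q$, \eqref{eq:qre} is solvable if and only if $\partial^r\mathcal V_r\in\X$ and every block \textup{(K2)} satisfies \eqref{eq:t2}.
\item[(ii)] For given $Q$, \eqref{eq:qre} is solvable for all $P$ if and only if $\partial^r(Q\Lambda)\in\X$, $\rho(\infty)\ge r-1$, and $d\le\rho$ on $\CC$.
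\end{itemize}
\end{corollary}

\begin{proof}
The pencil $R$ is square with $\det R\not\equiv0$, and its leading coefficient has corank one. Hence there are no blocks (K1) or (K4), and there is one block (K3). By the Kronecker form, $\|R(s)^{-1}\|$ grows exactly like $|s|^k$ as $|s|\to\infty$. By the Schur complement formula it grows like $|G(s)|^{-1}$. So $k=r$, and (ii) follows from Theorem~\ref{th:all}(ii).

For (i), let $y_j(s)=[\sum_{i=1}^js^{j-i}CA^{i-1}\ \ \ s^j]$ for $0\le j\le r$. Then $y_jR$ is constant and $w_j:=y_j(\partial)W\Lambda=\partial^j\mathcal V_j$. Necessity follows from Theorem~\ref{th:given}.

Conversely, let $w_r\in\X$. Since $w_0=Q\Lambda$ and $w_j-\partial w_{j-1}=CA^{j-1}P\Lambda$, Lemma~\ref{le:chain} gives $w_j\in\X$ for all $j\le r$. The row $y=\sum_js^{r-j}U_j$ of the block (K3) has degree at most $r$, and $yR$ is constant. Subtract from $y$ the linear combination of $y_0,\dots,y_r$ that has the same last entry. The remainder $[\tilde y\ \ 0]$ makes $\tilde y(s)(sI-A)$ constant, which forces $\tilde y=0$. Thus $y(\partial)W\Lambda$ is a linear combination of the $w_j$, and \eqref{eq:t3} holds.
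\end{proof}

\begin{remark}\label{re:compare}
Let $A_z$ be the matrix of the zero dynamics of a SISO plant. The non-resonance condition of \citet[Definition~1]{niu26} is the vectorized form of the statement that $\partial\eta=A_z\eta+\Gamma\Lambda$ has a solution in $\X$ for every constant $\Gamma$. The Jordan blocks of $A_z$ are the blocks (K2), so by the proof of Theorem~\ref{th:all} this means $d\le\rho$ on $\CC$. Assumption~2 of that paper amounts to $\partial(Q\Lambda)\in\X$. Its Theorems~2 and~3 therefore follow from Corollary~\ref{co:siso}(ii), which also shows that this assumption is necessary when $r=1$. The condition $\partial^r\mathcal V_r\in\X$ is the exact form of the necessary smoothness condition in its Proposition~1.
\end{remark}

\begin{remark}\label{re:mult}
The orders of the zeros matter even for binary waves with a fixed clock. Let $\varepsilon_0,\varepsilon_1,\dots\in\{\pm1\}$ contain arbitrarily long runs of each sign. Let $\Lambda=\varepsilon_j$ on $[2j,2j+1)$ and $\Lambda=-\varepsilon_j$ on $[2j+1,2j+2)$. Then $\I^{[1]}[\Lambda]$ is bounded. However, $\I^{[2]}[\Lambda](2N)=\sum_{j<N}\varepsilon_j$ is not within bounded distance of an affine function of $N$, since the slope would have to be both $1$ and $-1$. So $\rho(0)=1$. Minimal realizations of
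\[
 \diag\Bigl(\frac{s}{s+1},\frac{s}{s+1}\Bigr)\qquad\text{and}\qquad\diag\Bigl(\frac{s^2}{(s+1)^2},1\Bigr)
\]
have $D=I$ and the same zeros, counted with algebraic multiplicity. The first has $d(0)=1$ and the second has $d(0)=2$. Only for the first is \eqref{eq:qre} solvable for all $P$ and $Q$.
\end{remark}

\begin{remark}
Theorems~\ref{th:given} and~\ref{th:all} fail if \eqref{eq:decay} is simply dropped. The plant $\dot x_1=x_2+\omega$, $\dot x_2=u_1$, $e=u_2$ is right invertible and has $d\equiv0$, so it passes all the tests. For $j\ge2$ let $\Lambda=2^{-j}$ on $[j+1/j,j+1)$, and let $\Lambda=1$ elsewhere. A solution of \eqref{eq:qre} would give a trajectory with $\omega=\Lambda$ and $|x_1|+|x_2|+|u_1|\le K\Lambda$. By continuity, $x_1$ and $x_2$ are $O(2^{-j})$ at $j$ and at $j+1/j$. Between these times $x_2=O(1/j)$. Hence $x_1(j+1/j)-x_1(j)=1/j+O(1/j^2)$, a contradiction.
\end{remark}

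\section{Properties of the Non-resonance Order}\label{sec:order}

Like the non-resonance condition of \citet{niu26}, the test \eqref{eq:t2} asks for the existence of a suitable initial condition. We first replace it by an inequality in the data. The reduction to finitely many points is a standard device of Chebyshev approximation, see \citet{cheney}.

\begin{proposition}\label{pr:sample}
Suppose Assumption~\ref{as:gen} holds. Let $\lambda\in\CC$, $k\ge1$, $g_1,\dots,g_k\in\X$, and put $F=\sum_{j=1}^k\I^{[k-j+1]}[e^{-\lambda t}g_j]$. Then \eqref{eq:t2} holds if and only if there is $K\ge0$ such that
\begin{equation}\label{eq:sample}
 \Bigl|\sum_{i=0}^{k\nu}F(\tau_i)v_i\Bigr|\le K\sum_{i=0}^{k\nu}\bigl\|e^{-\lambda\tau_i}\Lambda(\tau_i)v_i\bigr\|
\end{equation}
for all $\tau_i\ge0$ and $v_i\in\CC^\nu$ satisfying $\sum_i\tau_i^lv_i=0$ for $0\le l<k$.
\end{proposition}

\begin{proof}
Let $\mathcal P$ be the space of polynomial rows of length $\nu$ and degree less than $k$. Its dimension is $N=k\nu$. The functions that $(\partial-\lambda)^k$ maps to the sum in \eqref{eq:t2} are $e^{\lambda t}(F+\phi)$ with $\phi\in\mathcal P$. So \eqref{eq:t2} holds exactly when, for some $\phi\in\mathcal P$, the numbers $(F+\phi)(\tau)v$ are bounded on
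\[
 \mathcal S=\{(\tau,v):\ \tau\ge0,\ \|e^{-\lambda\tau}\Lambda(\tau)v\|=1\}.
\]
Replacing $F$ by $F+\phi$ does not change the left side of \eqref{eq:sample}. This proves necessity.

For sufficiency, regard $(\tau,v)\in\mathcal S$ as the functional $\phi\mapsto\phi(\tau)v$. These functionals span the dual of $\mathcal P$, so we can fix a basis $\mathcal S_0\subset\mathcal S$. Let $\mathcal S_1$ be finite, with $\mathcal S_0\subset\mathcal S_1\subset\mathcal S$. Choose $N$ elements $(\tau_i,v_i)$, $1\le i\le N$, of $\mathcal S_1$ whose determinant has the largest modulus. They form a basis, so some $\phi$ satisfies $(F+\phi)(\tau_i)v_i=0$ for $1\le i\le N$. By Cramer's rule, every $(\tau_0,v_0)\in\mathcal S_1$ is a combination of them with coefficients $|c_i|\le1$. Applying \eqref{eq:sample} to $v_0,-c_1v_1,\dots,-c_Nv_N$ gives
\[
 |(F+\phi)(\tau_0)v_0|=\Bigl|F(\tau_0)v_0-\sum_{i=1}^Nc_iF(\tau_i)v_i\Bigr|\le K(N+1).
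\]
Thus the closed sets $\{\phi:|(F+\phi)(\tau)v|\le K(N+1)\}$, $(\tau,v)\in\mathcal S$, have the finite intersection property. Their intersection over $\mathcal S_0$ is compact, so they have a common point.
\end{proof}

For example, when $\nu=1$ we have $\rho(\lambda)\ge1$ exactly when, for some $K$ and all $t\ge s\ge0$,
\[
 \Bigl|\int_s^te^{-\lambda\tau}\Lambda(\tau)\,d\tau\Bigr|\le K\bigl(|e^{-\lambda s}\Lambda(s)|+|e^{-\lambda t}\Lambda(t)|\bigr).
\]

In several cases $\rho$ can be evaluated directly. Parts (i) and (ii) below use the usual dichotomy estimates \citep{coppel}, and (i) extends the minimum-phase result of \citet[Proposition~2]{niu26}. Part (iii) uses the passage from bounded to periodic solutions due to \citet{massera}.

\begin{proposition}\label{pr:eval}
Suppose Assumption~\ref{as:gen} holds, and let $\lambda\in\CC$.
\begin{itemize}
\item[(i)] If $\re\lambda<-a$, then $\rho(\lambda)=\infty$.
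\item[(ii)] If $\|\Lambda(\tau)\Lambda(t)^{-1}\|\le h'e^{b(\tau-t)}$ for all $\tau\ge t\ge0$, and $\re\lambda>b$, then $\rho(\lambda)=\infty$.
\item[(iii)] Let $\Lambda$ have the Floquet form $\Lambda(t)=\Theta(t)e^{St}$, where $S\in\CC^{\nu\times\nu}$ and $\Theta$ is $T$-periodic with Fourier coefficients $\Theta_l$. Put $S_l=S+(2\pi\ii l/T-\lambda)I$. For $k\ge1$, we have $\rho(\lambda)\ge k$ if and only if $\ker S_l^k\subset\ker\Theta_l$ for all $l\in\mathbb Z$. At most $\nu$ of these inclusions are non-trivial.
\end{itemize}
\end{proposition}

\begin{proof}
For (i) and (ii) it suffices to show that $\X\subset(\partial-\lambda)\X$. In (i) this is Lemma~\ref{le:ode}(i). In (ii), for $f\in\X$ the function $z(t)=-\int_t^\infty e^{\lambda(t-\tau)}f(\tau)\,d\tau$ lies in $\X$ and satisfies $(\partial-\lambda)z=f$.

In (iii), $\Theta$ and $\Theta^{-1}$ are bounded. By Lemma~\ref{le:chain} and the substitution $z_j=X_je^{St}$, we have $\rho(\lambda)\ge k$ exactly when
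\[
 \partial X_j+X_j(S-\lambda I)=X_{j-1}\quad(1\le j\le k),\qquad X_0=\Theta,
\]
has a bounded solution. Given such a solution, the Ces\`aro means of its values at $0,T,2T,\dots$ have a limit point, and this point is fixed by the affine period map. So there is a $T$-periodic solution. Its Fourier coefficients satisfy $X_{k,l}S_l^k=\Theta_l$, which gives the inclusions.

Conversely, the inclusions allow us to solve $X_{k,l}S_l^k=\Theta_l$ for each $l$. Set $X_{j,l}=X_{k,l}S_l^{k-j}$. For $j\ge1$ and large $|l|$ we have $\|X_{j,l}\|=O(\|\Theta_l\|/|l|)$, which is summable by the Cauchy--Schwarz inequality. The Fourier series define a continuous periodic solution. Finally, $S_l$ is singular for at most $\nu$ values of $l$.
\end{proof}

\begin{remark}
Part (iii) covers every generator with $\Lambda(t+T)=\Lambda(t)M$, by choosing $S$ with $e^{ST}=M$. For $\Lambda(t)=e^{St}$ it gives $\rho=0$ on $\sigma(S)$ and $\rho=\infty$ elsewhere in $\CC$, and clearly $\rho(\infty)=\infty$. The condition of Theorem~\ref{th:all}(i) then says that $R(\lambda)$ has full row rank for all $\lambda\in\sigma(S)$. This is exactly the classical non-resonance condition.
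\end{remark}

Suppose now that $\Lambda$ and $\Lambda^{-1}$ are both bounded. Then $\X$ consists of all bounded piecewise continuous rows, and Proposition~\ref{pr:eval} gives $\rho(\lambda)=\infty$ whenever $\re\lambda\ne0$. In particular, zeros in the open right half-plane do not obstruct solvability. On the imaginary axis, the only constraints on $\rho$ are symmetry and a topological condition.

\begin{theorem}\label{th:real}
For a function $\mu:\R\to\N\cup\{\infty\}$, the following statements are equivalent.
\begin{itemize}
\item[(a)] $\mu$ is even, and $\{\xi:\mu(\xi)\ge k\}$ is an $F_\sigma$ set for every $k\ge1$.
\item[(b)] There is a piecewise continuous generator, with $\Lambda$ and $\Lambda^{-1}$ bounded, such that $\rho(\ii\xi)=\mu(\xi)$ for all $\xi\in\R$.
\item[(c)] There is such a generator with $\nu=1$ and values in $\{-1,1\}$, no bound being imposed on its switching rate.
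\end{itemize}
\end{theorem}

The proof superposes widely separated pulses. This idea is familiar from the construction of power series with prescribed sets of convergence by \citet{herzog}.

\begin{proof}
The implication (c)$\Rightarrow$(b) is immediate. Assume (b). Complex conjugation shows that $\mu$ is even. Moreover, $\rho(\ii\xi)\ge k$ exactly when there are $N\in\N$ and a matrix polynomial $\phi$, of degree less than $k$ and with coefficients of norm at most $N$, such that $\|\I^{[k]}[e^{-\ii\xi t}\Lambda]+\phi\|\le N$ on $[0,\infty)$. For fixed $N$ these polynomials form a compact set, so the corresponding $\xi$ form a closed set. This gives (a). We prove (a)$\Rightarrow$(c) in five steps.

\emph{Step 1: frequency sets.} For each $k\in\N$, write $\{\mu\le k\}=\bigcap_{N\ge1}O_{k,N}$, where the sets $O_{k,N}$ are open, symmetric about $0$, and decreasing in $N$. Using an exhaustion by symmetric compact sets, choose a sequence of open subsets of $O_{k,N}$ such that each point lies in only finitely many of them, together with real even smooth functions compactly supported in these subsets, such that at each point of $O_{k,N}$ one of the functions equals $1$. Empty sets and zero functions are allowed. List all these sets and functions, with their labels $k$ and $N$, as $(\Gamma_j,\beta_j,k_j,N_j)_{j\ge1}$. Then:
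\begin{itemize}
\item[(P1)] if $\mu(\xi)>k$, only finitely many $j$ satisfy $k_j=k$ and $\xi\in\Gamma_j$;
\item[(P2)] if $\mu(\xi)\le k$, there are indices $j$ with $k_j=k$, $\beta_j(\xi)=1$ and $N_j$ arbitrarily large.
\end{itemize}

\emph{Step 2: pulses.} For a continuous function $f$ that decays faster than every power at $+\infty$, put $\J^0_\xi f=e^{-\ii\xi t}f$ and
\[
 \J^q_\xi f(t)=\int_t^\infty\frac{(\tau-t)^{q-1}}{(q-1)!}\,e^{-\ii\xi\tau}f(\tau)\,d\tau,\qquad q\ge1 .
\]
These functions are continuous, tend to $0$ at $+\infty$, and satisfy $-\partial\J_\xi^{q+1}f=\J^q_\xi f$. For $L_j>0$ define the real Schwartz function
\[
 \psi_j(t)=\frac{N_j}{2\pi}\int_\R\beta_j(\zeta)\,e^{\ii(L_j\zeta^3+t\zeta)}\,d\zeta .
\]
Its Fourier transform $\hat\psi_j(\xi)=\int_\R e^{-\ii\xi t}\psi_j(t)\,dt$ has modulus $N_j|\beta_j(\xi)|$. If $\xi\notin\Gamma_j$, then $e^{\ii\xi t}\J^q_\xi\psi_j(t)$ is given by the same integral as $\psi_j$, with $\beta_j(\zeta)$ replaced by $\beta_j(\zeta)(\ii(\xi-\zeta))^{-q}$. On the support of $\beta_j$, the distance $|\xi-\zeta|$ has a positive lower bound that does not depend on $\xi\notin\Gamma_j$.

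Van der Corput's lemma \citep[Chapter~VIII, \S1.2]{stein} gives $|\int e^{\ii L\varphi}\alpha|\le cL^{-1/3}\int|\alpha'|$ with an absolute constant $c$, whenever $L>0$, $\varphi$ is real and smooth with $|\varphi'''|\ge1$, and $\alpha$ is smooth with compact support. We apply it with $\varphi(\zeta)=\zeta^3+t\zeta/L_j$, and fix $L_j$ so large that, on all of $\R$,
\begin{equation}\label{eq:e0}
 |\psi_j|\le2^{-j},\qquad\text{and}\qquad|\J^q_\xi\psi_j|\le2^{-j}\quad\text{for }\xi\notin\Gamma_j,\ 0\le q\le j .
\end{equation}

\emph{Step 3: delays.} Let $f_j(t)=T_j^{-k_j}\psi_j(t-T_j)$ with $T_j\ge1$. The bounds \eqref{eq:e0} hold for $f_j$ as well. For $q\ge1$,
\[
 \J^q_\xi f_j(t)=\frac{e^{-\ii\xi T_j}}{T_j^{k_j}}\int_{t-T_j}^\infty\frac{(T_j+\tau-t)^{q-1}}{(q-1)!}\,e^{-\ii\xi\tau}\psi_j(\tau)\,d\tau ,
\]
and $0\le T_j+\tau-t\le T_j(1+|\tau|)$ in the integral when $t\ge0$. Let $T_j\to\infty$. For $1\le q\le k_j$ the expression is $O(1/T_j)$, uniformly in $t\ge0$. For $q=k_j+1$, its difference from
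\[
 c_j(\xi)=e^{-\ii\xi T_j}\hat\psi_j(\xi)/k_j!
\]
tends to $0$ uniformly for bounded $t\ge0$, by dominated convergence. For $q=k_j+1$ and $t\ge2T_j$, its modulus is at most $\int_{T_j}^\infty(1+|\tau|)^{k_j}|\psi_j(\tau)|\,d\tau$. All three estimates are uniform in $\xi$. Starting from $T_0=1$, we can therefore choose $T_j>T_{j-1}$ recursively so that, for all $\xi\in\R$,
\begin{align}
 |\J^q_\xi f_j(t)|&\le2^{-j}&&\text{for }t\ge0,\ 0\le q\le k_j,\label{eq:e1}\\
 |\J^{k_j+1}_\xi f_j(t)-c_j(\xi)|&\le2^{-j}&&\text{for }0\le t\le2T_{j-1},\label{eq:e2}\\
 |\J^{k_j+1}_\xi f_j(t)|&\le2^{-j}&&\text{for }t\ge2T_j .\label{eq:e3}
\end{align}
The sum $f=\sum_{j\ge1}f_j$ is real and continuous, and $|f|\le1$.

\emph{Step 4: primitives of $e^{-\ii\xi t}f$.} Fix $\xi$ and an integer $0\le q\le\mu(\xi)$. By (P1), all but finitely many $j$ satisfy $k_j\ge q$ or $\xi\notin\Gamma_j$. By \eqref{eq:e1} and \eqref{eq:e0}, the series $F_q=\sum_j\J^q_\xi f_j$ converges uniformly on $[0,\infty)$. So $F_q$ is bounded, tends to $0$, and satisfies $(-\partial)^qF_q=e^{-\ii\xi t}f$. Thus $e^{-\ii\xi t}f$ has a bounded $q$-fold primitive.

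Now let $k=\mu(\xi)$ be finite, and suppose that $(-\partial)^{k+1}Y=e^{-\ii\xi t}f$ with $Y$ bounded. Then $Y+\I^{[1]}[F_k]$ is a polynomial. It is $o(t)$, hence constant, so $\I^{[1]}[F_k]$ is bounded. On the other hand, take $j$ as in (P2) and put $H_l=\J_\xi^{k+1}f_l$. Then
\[
 \int_{2T_{j-1}}^{2T_j}F_k(t)\,dt=\sum_{l\ge1}\bigl(H_l(2T_{j-1})-H_l(2T_j)\bigr).
\]
The terms with $k_l\ne k$ have a total that is bounded independently of $j$. This follows from \eqref{eq:e1} for $k_l>k$, and from (P1) and \eqref{eq:e0} for $k_l<k$. A term with $k_l=k$ and $l\ne j$ has modulus at most $2^{1-l}$, by \eqref{eq:e3} if $l<j$ and by \eqref{eq:e2} if $l>j$. The term $l=j$ has modulus at least $N_j/k!-1$, by \eqref{eq:e2} and \eqref{eq:e3}. As $N_j$ is arbitrarily large, this is a contradiction. So $e^{-\ii\xi t}f$ has no bounded $(k+1)$-fold primitive.

\emph{Step 5: pulse-width modulation.} Divide each interval $[j-1,j)$ into finitely many half-open intervals of length at most $e^{-j}$. On each of them let $\Lambda$ equal $1$ on an initial part and $-1$ on the rest, so that $\Lambda$ and $f$ have the same integral over it. This is possible because $|f|\le1$. The function $E=\I^{[1]}[\Lambda-f]$ satisfies $|E(t)|\le2e^{-t}$. For all $\xi$ and all $q\ge1$,
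\[
 e^{-\ii\xi t}(\Lambda-f)=(-\partial)^q\bigl(\ii\xi\,\J^q_\xi E-\J^{q-1}_\xi E\bigr),
\]
and the function in parentheses on the right is bounded. Hence $e^{-\ii\xi t}\Lambda$ has a bounded $q$-fold primitive exactly when $e^{-\ii\xi t}f$ has one. By Step~4, $\rho(\ii\xi)=\mu(\xi)$.
\end{proof}

As a consequence, the minimum-phase condition of \citet[Proposition~2]{niu26} is also necessary if a plant is to be non-resonant with every generator admitted in that paper.

\begin{proposition}
There is a piecewise constant generator with $\nu=2$, satisfying Assumption~\ref{as:gen} with $a=0$, such that $\rho(\lambda)=0$ whenever $\re\lambda\ge0$.
\end{proposition}

\begin{proof}
Let $\Lambda=\diag(\Lambda_1,\Lambda_2)$, where $\Lambda_1$ is given by Theorem~\ref{th:real}(c) with $\mu\equiv0$, and $\Lambda_2=j!$ on $[j^2,(j+1)^2)$ for $j\in\N$. As $\Lambda_2$ is non-decreasing, \eqref{eq:decay} holds with $a=0$. Suppose $(\partial-\lambda)Y=\Lambda$ with $Y\in\X$. The diagonal entries satisfy $(\partial-\lambda)Y_{ii}=\Lambda_i$ and $|Y_{ii}|\le K|\Lambda_i|$. The first entry excludes $\re\lambda=0$.

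Let $\re\lambda>0$. On $[j^2,(j+1)^2]$ the function $Y_{22}+j!/\lambda$ is a multiple of $e^{\lambda t}$. For $j\ge1$, continuity gives $|Y_{22}(j^2)|\le K(j-1)!$ and $|Y_{22}((j+1)^2)|\le Kj!$. Hence
\[
 K+|\lambda|^{-1}\ge e^{(2j+1)\re\lambda}\bigl(|\lambda|^{-1}-K/j\bigr),
\]
which is false for large $j$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under Assumption~\ref{as:gen}, we have characterized the solvability of the quasi-regulator equations for every finite-dimensional LTI plant, both for given and for arbitrary $P$ and $Q$. In the second case the criterion is right invertibility together with the inequality $d\le\rho$ on $\CC\cup\{\infty\}$. For LTI exosystems $\rho$ takes only the values $0$ and $\infty$, which explains why neither the relative degree nor the orders of the zeros appear in the classical condition. For two-level switching signals, every even function with $F_\sigma$ superlevel sets occurs on the imaginary axis. For a general generator the tests involve its behaviour on the whole half-line, while for Floquet generators the inequality at each finite zero reduces to finitely many rank conditions.

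\begin{thebibliography}{99}

\bibitem[Cheney(1966)]{cheney}
E.~W. Cheney. \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.

\bibitem[Coppel(1978)]{coppel}
W.~A. Coppel. \emph{Dichotomies in Stability Theory}. Lecture Notes in Mathematics 629, Springer, 1978.

\bibitem[Francis(1977)]{francis}
B.~A. Francis. The linear multivariable regulator problem. \emph{SIAM J. Control Optim.}, 15(3):486--505, 1977.

\bibitem[Gantmacher(1959)]{gantmacher}
F.~R. Gantmacher. \emph{The Theory of Matrices}, Vol.~2. Chelsea, 1959.

\bibitem[Hautus(1983)]{hautus}
M.~L.~J. Hautus. Linear matrix equations with applications to the regulator problem. In I.~D. Landau (ed.), \emph{Outils et Mod\`eles Math\'ematiques pour l'Automatique, l'Analyse de Syst\`emes et le Traitement du Signal}, pp.~399--412. CNRS, 1983.

\bibitem[Herzog and Piranian(1949)]{herzog}
F.~Herzog and G.~Piranian. Sets of convergence of Taylor series I. \emph{Duke Math. J.}, 16:529--534, 1949.

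\bibitem[Marconi and Teel(2013)]{marconiteel}
L.~Marconi and A.~R. Teel. Internal model principle for linear systems with periodic state jumps. \emph{IEEE Trans. Automat. Control}, 58(11):2788--2802, 2013.

\bibitem[Massera(1950)]{massera}
J.~L. Massera. The existence of periodic solutions of systems of differential equations. \emph{Duke Math. J.}, 17:457--475, 1950.

\bibitem[Niu et~al.(2025)]{niu25}
Z.~Niu, D.~Astolfi and G.~Scarciotti. Output regulation of linear systems with non-periodic non-smooth exogenous signals. arXiv:2505.21209, 2025.

\bibitem[Niu et~al.(2026)]{niu26}
Z.~Niu, D.~Astolfi and G.~Scarciotti. On the solvability of quasi-regulator equations in non-smooth output regulation. arXiv:2605.28665, 2026.

\bibitem[Stein(1993)]{stein}
E.~M. Stein. \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.

\bibitem[Thorp(1973)]{thorp}
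J.~S. Thorp. The singular pencil of a linear dynamical system. \emph{Int. J. Control}, 18(3):577--596, 1973.

\bibitem[Zamorano and Zuazua(2024)]{zamorano}
S.~Zamorano and E.~Zuazua. Tracking controllability for finite-dimensional linear systems. arXiv:2407.18641, 2024.

\bibitem[Zha and Zhang(2026)]{zha}
J.~Zha and Z.~Zhang. Robust output regulation of uncertain linear time-varying systems. arXiv:2601.17464, 2026.

\bibitem[Zhang and Serrani(2006)]{zhangserrani}
Z.~Zhang and A.~Serrani. The linear periodic output regulation problem. \emph{Systems Control Lett.}, 55(7):518--529, 2006.

\end{thebibliography}

\end{document}
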